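# A short convergence proof for relaxed inertial forward-backward-forward algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the three convergence theorems of Tan and Qin for relaxed inertial forward-backward-forward algorithms. The setting is a solvable inclusion $0\in(A+B)x$ in a real Hilbert space, with $A$ monotone and Lipschitz continuous and $B$ maximal monotone. The permitted increases of the adaptive step sizes are assumed summable; this serves only to make the steps converge to a positive limit, a property on which the original proofs also rely. After a change of variables, a sum of two squares decreases along the iteration. This one inequality gives weak convergence on a parameter range containing the original one, and R-linear convergence on the same range if $A+B$ is strongly monotone. Strong convergence of the anchored algorithm follows from a brief compactness argument. No auxiliary lemma on recursive inequalities and no sum theorem for monotone operators is invoked.

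**Keywords:** monotone inclusion, forward-backward-forward method, inertia, Fejér monotonicity, linear convergence.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $A:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz continuous, and let $B:\mathcal H\to2^{\mathcal H}$ be maximal monotone. This paper concerns the problem

$$\text{find } x\in\mathcal H \text{ with } 0\in(A+B)x. \tag{1.1}$$

Variational inequalities, split feasibility problems and $\ell_1$-constrained least squares all fit this model.

Tseng's forward-backward-forward (FBF) method [1] solves (1.1) with one resolvent of $B$ and two evaluations of $A$ per iteration. Tan and Qin [2] studied a version with inertia $\gamma\in[0,1)$, relaxation $\sigma\in(0,1]$, and non-monotone adaptive steps governed by $\eta\in(0,1)$. Their main result, [2, Theorem 3.4], asserts weak convergence when

$$\frac{\gamma(1+\gamma)}{(1-\gamma)^2}<\frac{\sigma(1-\eta^2)}{2-\sigma+\sigma\eta}. \tag{1.2}$$

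They also obtain an R-linear rate for strongly monotone $B$ under a stricter bound on $\gamma$ [2, Theorem 3.5], and strong convergence of an anchored variant [2, Theorem 3.6].

Three other analyses are closely related. Boţ, Sedlmayer and Vuong [3] treat the same iteration with nonincreasing steps, on a parameter range that does not contain (1.2). Maulén, Fierro and Peypouquet [4] treat inertial iterations of quasi-nonexpansive maps. Maulén, Roldán and Vega [5, Proposition 3.5 and Theorem 3.6] treat a nonlinear forward-backward scheme. For FBF with constant step $\eta/L$, their condition becomes

$$\frac{\gamma(1+\gamma)}{(1-\gamma)^2}<\frac{2}{\sigma(1+\eta^2)}-1. \tag{1.3}$$

The weak convergence proofs in [2, 3, 4, 5] follow a plan of Alvarez and Attouch [6], which has three stages. For iterates $t_n$ and a solution $p$, one first shows that an expression of the form

$$\|t_n-p\|^2-\gamma\|t_{n-1}-p\|^2+C_n\|t_n-t_{n-1}\|^2$$

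decreases. Its sign is not evident, so a second argument bounds it below. A third argument, on second-order recursive inequalities, then shows that $\|t_n-p\|$ converges.

Our proof needs only the first stage. We use the energy

$$\|t_n+w_n-p\|^2+\|w_n\|^2,\qquad w_n=\frac{\gamma}{1-\gamma}(t_n-t_{n-1}).$$

Under (1.3), its decrement eventually dominates three nonnegative terms. Two of them give weak convergence, exactly as for a method without inertia. The third gives the linear rate under strong monotonicity, with no new energy and no further restriction on $\gamma$.

The ingredients have precedents. The shift $t_n+w_n$ is used for the heavy-ball method by Ghadimi, Feyzmahdavian and Johansson [7]. Morin, Banert and Giselsson [8, Lemma 3.1 and Corollary 4.1] use a sum of squares built on a shifted iterate for a different family of methods, which includes forward-reflected-backward splitting. The constant $1+\eta^2$ appears in [5]. Our contribution is the identity (3.6) below and the short proofs it yields for the adaptive FBF iteration. Like [2], and unlike [3, 4, 5], we keep $\gamma$ and $\sigma$ constant in that iteration.

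Section 2 collects the background, Section 3 proves the three theorems, Section 4 gives examples concerning the hypotheses, and Section 5 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, and put $S:=(A+B)^{-1}(0)$.

**Definition 2.1** An operator $M:\mathcal H\to2^{\mathcal H}$ is *$\mu$-strongly monotone*, where $\mu>0$, if

$$\langle u-v,x-y\rangle\ge\mu\|x-y\|^2\quad\text{whenever } u\in Mx,\ v\in My.$$

It is *monotone* if this holds with $\mu=0$, and *maximal monotone* if it also has no proper monotone extension.

**Definition 2.2** A sequence $\{t_n\}$ converges *R-linearly* to $p$ if $\|t_n-p\|=O(\rho^n)$ for some $\rho\in(0,1)$.

We use three textbook facts [9].

- Bounded sequences in $\mathcal H$ have weakly convergent subsequences.
- If $B$ is maximal monotone and $\lambda>0$, then $(I+\lambda B)^{-1}$ is single-valued and defined on all of $\mathcal H$.
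- A nonempty closed convex set $C$ has a unique point $p=P_C(0)$ of least norm, and $\langle p,z-p\rangle\ge0$ for all $z\in C$.

The next lemma is a standard consequence of the maximality of $A+B$, but a direct proof is just as short.

**Lemma 2.3** *Let $A$ be monotone and $L$-Lipschitz continuous, with $L>0$, and let $B$ be maximal monotone. Then $z\in S$ if and only if*

$$\langle v,y-z\rangle\ge0\quad\text{whenever } v\in(A+B)y. \tag{2.1}$$

*In particular, $S$ is closed and convex.*

**Proof** Necessity follows from the monotonicity of $A+B$. Conversely, assume (2.1), and put $\lambda=1/(2L)$ and $y=(I+\lambda B)^{-1}(z-\lambda Az)$. Then $v:=2L(z-y)-(Az-Ay)$ lies in $(A+B)y$, so

$$0\le\langle v,y-z\rangle\le-L\|y-z\|^2.$$

Hence $y=z$ and $v=0$, that is, $z\in S$. Finally, each inequality in (2.1) defines a closed convex set of points $z$. ∎

## 3 Main results

Both algorithms apply the following FBF step to an extrapolated point $d_n$:

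$$\begin{aligned}
g_n&=(I+\psi_nB)^{-1}(d_n-\psi_nAd_n),\\
s_n&=d_n-g_n-\psi_n(Ad_n-Ag_n),\\
t_{n+1}&=d_n-\sigma s_n,\\
\psi_{n+1}&=\min\left\{\frac{\eta\|d_n-g_n\|}{\|Ad_n-Ag_n\|},\ \xi_n\psi_n+\tau_n\right\}.
\end{aligned} \tag{3.1}$$

The quotient is read as $+\infty$ if $Ad_n=Ag_n$. This is the step of [2], whose point $u_n$ equals $d_n-s_n$. If $g_n=d_n$, then $g_n\in S$ and one may stop; we let the iteration continue.

The standing assumptions are as follows.

- **(A1)** $S\ne\emptyset$.
- **(A2)** $A$ is monotone and $L$-Lipschitz continuous, and $B$ is maximal monotone.
- **(A3)** $\psi_1>0$, $\eta\in(0,1)$, $\xi_n\ge1$, $\tau_n\ge0$, and $\sum_n(\xi_n-1+\tau_n)<\infty$.

**Remark 3.1** No conditions on $\xi_n$ and $\tau_n$ are printed in [2], although some are necessary (Example 4.1). That paper quotes the convergence of $\{\psi_n\}$ from [10], and its proofs treat the limit as positive. Our conditions on $\xi_n$ and $\tau_n$ are used only to prove this property. All three theorems therefore hold for any other choice that produces positive steps with a positive limit.

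### 3.1 Weak and linear convergence of Algorithm 3.1

> **Algorithm 3.1.** Choose $t_0,t_1\in\mathcal H$, $\gamma\in[0,1)$ and $\sigma>0$. For $n\ge1$, set $d_n=t_n+\gamma(t_n-t_{n-1})$ and apply (3.1).

The following two lemmas hold for (3.1) with an arbitrary sequence $\{d_n\}$.

**Lemma 3.2** *Under (A2) and (A3), $m:=\inf_n\psi_n$ is positive and $\{\psi_n\}$ converges.*

**Proof** Since $\psi_{n+1}\ge\min\{\eta/L,\psi_n\}$, we have $m>0$. The products $\Pi_n=\prod_{k<n}(\xi_k+\tau_k/m)$ converge by (A3). The positive sequence $\psi_n/\Pi_n$ is nonincreasing, so it converges too. ∎

**Lemma 3.3** *Assume (A2) and (A3), and fix $\theta\in(\eta,1)$.*

(i) *For all $n$, $s_n/\psi_n\in(A+B)g_n$. In particular, $\langle g_n-p,s_n\rangle\ge0$ for $p\in S$.*

(ii) *For all large $n$,*

$$(1-\theta)\|d_n-g_n\|\le\|s_n\|,\qquad \|s_n\|^2\le(1+\theta^2)\langle d_n-g_n,s_n\rangle. \tag{3.2}$$

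(iii) *If $s_n\to0$ and $d_n\rightharpoonup z$ along a subsequence, then $z\in S$.*

**Proof** Part (i) follows from $d_n-g_n-\psi_nAd_n\in\psi_nBg_n$ and the monotonicity of $A+B$.

For (ii), write $s_n=r-a$ with $r=d_n-g_n$ and $a=\psi_n(Ad_n-Ag_n)$. By (3.1) and Lemma 3.2, $\|a\|\le\eta(\psi_n/\psi_{n+1})\|r\|\le\theta\|r\|$ for large $n$. This gives the first inequality. The second follows from $\langle r,a\rangle\ge0$, because

$$(1+\theta^2)\langle r,r-a\rangle-\|r-a\|^2=\theta^2\|r\|^2-\|a\|^2+(1-\theta^2)\langle r,a\rangle\ge0.$$

For (iii), we have $g_n\rightharpoonup z$ and $s_n/\psi_n\to0$ along the subsequence, by (ii) and Lemma 3.2. If $v\in(A+B)y$, then $\langle v-s_n/\psi_n,y-g_n\rangle\ge0$ by (i). Passing to the limit gives (2.1). ∎

**Theorem 3.4 (Weak convergence)** *Assume (A1)–(A3) and (1.3). Then the sequence $\{t_n\}$ of Algorithm 3.1 converges weakly to a point of $S$.*

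**Proof** Condition (1.3) says that $\sigma(1+\eta^2)(1-\gamma+2\gamma^2)<2(1-\gamma)^2$. We can therefore fix $\theta\in(\eta,1)$ such that

$$c:=\frac{2(1-\gamma)}{\sigma(1+\theta^2)}-\frac{1-\gamma+2\gamma^2}{1-\gamma}>0. \tag{3.3}$$

Put

$$w_n=\frac{\gamma}{1-\gamma}(t_n-t_{n-1}),\qquad z_n=t_n+w_n,\qquad h_n=\frac{\sigma}{1-\gamma}s_n. \tag{3.4}$$

Since $t_{n+1}-t_n=(1-\gamma)(w_n-h_n)$, the iteration becomes

$$d_n=z_n-\gamma w_n,\qquad z_{n+1}=z_n-h_n,\qquad w_{n+1}=\gamma(w_n-h_n). \tag{3.5}$$

For $p\in S$, let $E_n=\|z_n-p\|^2+\|w_n\|^2$. Expanding with (3.5) and completing the square gives

$$\begin{aligned}
E_n-E_{n+1}
&=2\langle d_n-p,h_n\rangle-(1+\gamma^2)\|h_n\|^2+2\gamma(1+\gamma)\langle w_n,h_n\rangle+(1-\gamma^2)\|w_n\|^2\\
&=2\langle d_n-p,h_n\rangle-\frac{1-\gamma+2\gamma^2}{1-\gamma}\|h_n\|^2+(1-\gamma^2)\Big\|w_n+\frac{\gamma h_n}{1-\gamma}\Big\|^2.
\end{aligned} \tag{3.6}$$

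By (3.2), $\langle d_n-g_n,h_n\rangle\ge\frac{1-\gamma}{\sigma(1+\theta^2)}\|h_n\|^2$ for large $n$. For these $n$,

$$E_n-E_{n+1}\ge2\langle g_n-p,h_n\rangle+c\|h_n\|^2+(1-\gamma^2)\Big\|w_n+\frac{\gamma h_n}{1-\gamma}\Big\|^2. \tag{3.7}$$

All three terms are nonnegative, the first by Lemma 3.3(i). Since $E_n\ge0$, the sequence $\{E_n\}$ converges, and (3.7) gives $h_n\to0$ and $w_n\to0$. Thus $\|z_n-p\|$ converges for every $p\in S$. Moreover, $s_n\to0$ and $z_n-d_n\to0$, so every weak sequential cluster point of the bounded sequence $\{z_n\}$ lies in $S$, by Lemma 3.3(iii).

Opial's argument [11] finishes the proof. If $p$ and $p'$ are two such cluster points, then $\|z_n-p\|^2-\|z_n-p'\|^2$ converges, and hence so does $\langle z_n,p-p'\rangle$. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$. Therefore $z_n\rightharpoonup p$, and $t_n=z_n-w_n\rightharpoonup p$. ∎

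**Theorem 3.5 (Linear convergence)** *In addition to the hypotheses of Theorem 3.4, suppose that $A+B$ is $\mu$-strongly monotone, as is the case if $B$ is. Then $\{t_n\}$ converges R-linearly to the unique point $p$ of $S$.*

**Proof** Strong monotonicity gives uniqueness. With Lemma 3.3(i), it also gives $\langle g_n-p,h_n\rangle\ge\sigma m\mu\|g_n-p\|^2$.

By (3.7), the norms of $g_n-p$, $h_n$ and $w_n$ are therefore at most a constant times $\sqrt{E_n-E_{n+1}}$ for large $n$. By (3.2), the same holds for $d_n-g_n$, and hence for

$$z_n-p=(g_n-p)+(d_n-g_n)+\gamma w_n.$$

So there is $K>1$ such that $E_n\le K(E_n-E_{n+1})$ for large $n$, that is, $E_{n+1}\le(1-1/K)E_n$. The result follows from $\|t_n-p\|^2\le2E_n$. ∎

**Remark 3.6** These theorems contain [2, Theorems 3.4 and 3.5]. Indeed, for $\sigma\in(0,1]$ we have $2-\sigma+\sigma\eta\ge1+\eta\ge1+\eta^2$, and so

$$\alpha:=\frac{\sigma(1-\eta^2)}{2-\sigma+\sigma\eta}\le\frac{1-\eta^2}{1+\eta^2}\le\frac{2}{\sigma(1+\eta^2)}-1.$$

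Thus (1.2) implies (1.3).

The linear convergence theorem of [2] assumes, for certain $\omega,\xi\in(0,1)$, that

$$\gamma\le\frac{\omega\varepsilon}{\omega\varepsilon+2\omega+\varepsilon},\qquad\text{where } \varepsilon=\frac{\sigma^2(1-\xi)(1-\eta^2)}{(2-\sigma+\sigma\eta)^2}.$$

Here $\varepsilon\le\alpha<1$ and $\gamma<\varepsilon/(2+\varepsilon)$. Hence

$$\frac{\gamma}{1-\gamma}\cdot\frac{1+\gamma}{1-\gamma}<\frac\varepsilon2(1+\varepsilon)<\alpha,$$

and (1.3) holds again. The statement of that theorem names Algorithm 3.2, but its proof and the surrounding text concern Algorithm 3.1. It also leaves the maximality of $B$ implicit; our proof of Theorem 3.5 uses maximality only to ensure that the iterates exist.

### 3.2 Strong convergence of Algorithm 3.2

> **Algorithm 3.2.** Choose $t_0,t_1\in\mathcal H$, $\gamma>0$, $\sigma>0$, and sequences $\delta_n\in(0,1)$ and $\varepsilon_n>0$. For $n\ge1$, set
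> $$\gamma_n=\min\Big\{\gamma,\frac{\varepsilon_n}{\|t_n-t_{n-1}\|}\Big\},\qquad d_n=(1-\delta_n)\big(t_n+\gamma_n(t_n-t_{n-1})\big),$$
> with $\gamma_n=\gamma$ if $t_n=t_{n-1}$, and apply (3.1).

The proof in [2] uses a subsequence lemma of Saejung and Yotkaew [12]. We avoid it by keeping the negative residual term inside the recursion. This device is known from the literature on Halpern-type methods, and the final scalar step is the usual one (compare Xu [13]).

**Theorem 3.7 (Strong convergence)** *Assume (A1)–(A3), and suppose that*

$$0<\sigma<\frac2{1+\eta^2},\qquad \delta_n\to0,\qquad\sum_n\delta_n=\infty,\qquad\frac{\varepsilon_n}{\delta_n}\to0.$$

*Then the sequence $\{t_n\}$ of Algorithm 3.2 converges strongly to $p=P_S(0)$.*

Every $\sigma\in(0,1]$ is allowed, so this contains [2, Theorem 3.6].

**Proof** Fix $\theta\in(\eta,1)$ with $\kappa:=2\sigma/(1+\theta^2)-\sigma^2>0$. By Lemma 3.3(i) and (ii), for large $n$,

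$$\|t_{n+1}-p\|^2=\|d_n-p-\sigma s_n\|^2\le\|d_n-p\|^2-\kappa\|s_n\|^2. \tag{3.8}$$

Define $q_n$ by $d_n-p=(1-\delta_n)(t_n-p)+\delta_nq_n$. Then $\|q_n+p\|\le\varepsilon_n/\delta_n$, so $q_n\to-p$. For large $n$,

$$\|t_{n+1}-p\|\le\|d_n-p\|\le\max\{\|t_n-p\|,\|q_n\|\},$$

so $\{t_n\}$ and $\{d_n\}$ are bounded. Applying $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ to $d_n-p$ in (3.8) gives

$$\|t_{n+1}-p\|^2\le(1-\delta_n)\|t_n-p\|^2+\delta_nb_n,\qquad b_n:=2\langle q_n,d_n-p\rangle-\frac{\kappa\|s_n\|^2}{\delta_n}. \tag{3.9}$$

Let $\beta>0$, and suppose that $b_n\ge\beta$ along a subsequence. Along it, $\kappa\|s_n\|^2\le2\delta_n\langle q_n,d_n-p\rangle\to0$. Pass to a further subsequence with $d_n\rightharpoonup z$. Lemma 3.3(iii) gives $z\in S$, and so $\beta\le-2\langle p,z-p\rangle\le0$, a contradiction.

Hence $b_n<\beta$ for large $n$, and (3.9) gives

$$\|t_{n+1}-p\|^2-\beta\le(1-\delta_n)\big(\|t_n-p\|^2-\beta\big).$$

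Since $\prod_{n\ge N}(1-\delta_n)=0$ for every $N$, we obtain $\limsup_n\|t_n-p\|^2\le\beta$. As $\beta>0$ was arbitrary, $t_n\to p$. ∎

## 4 Examples

These examples concern the hypotheses and are not needed for the proofs.

**Example 4.1 (The step rule needs a hypothesis)** Take $\mathcal H=\mathbb R$, $A=0$, $B=I$, $\gamma=0$, $\sigma=1$, $\xi_n=1/2$ and $\tau_n=0$. Then (1.2) holds, and Algorithm 3.1 reads $t_{n+1}=t_n/(1+\psi_n)$ with $\sum_n\psi_n<\infty$. If $t_1\neq0$, the limit is nonzero, whereas $S=\{0\}$.

The experiments in [2] use $\tau_n=1/(n+1)$, which also falls outside (A3). For that choice, Remark 3.1 applies to the runs in which $\{\psi_n\}$ converges.

**Example 4.2 (The role of $1+\eta^2$)** Substituting [2, (3.9)] into [2, (3.8)] produces the square of the denominator printed in [2, (3.10)]. That argument therefore supports (1.2) only with its right-hand denominator squared.

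For $(\sigma,\eta,\gamma)=(1,\frac12,\frac15)$, the left side of (1.2) is $\frac38$ and the right side is $\frac12$. With the squared denominator, the right side drops to $\frac13$. The bound $\frac{2}{\sigma(1+\eta)}-1$ of [3] also equals $\frac13$. The right side of (1.3) is $\frac35$. Thus the use of $\langle r,a\rangle\ge0$ in Lemma 3.3(ii), as in [5], is what lets our proof reach the whole range stated in [2].

**Example 4.3 (Sharpness without inertia)** Take $\mathcal H=\mathbb R^2$, let $A$ be the rotation through $\pi/2$, and let $B=0$, $\gamma=0$, $\psi_1=\eta$, $\xi_n=1$ and $\tau_n=0$. In Algorithm 3.1 we then have $\psi_n=\eta$ and $s_n=\eta^2t_n+\eta At_n$, so

$$\|t_{n+1}\|^2=\Big(1-\sigma\eta^2\big(2-\sigma(1+\eta^2)\big)\Big)\|t_n\|^2.$$

For $t_1\ne0$, the iterates converge to the solution $0$ exactly when $\sigma<2/(1+\eta^2)$. Hence (1.3) is sharp at $\gamma=0$. We make no sharpness claim for $\gamma>0$.

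## 5 Conclusions

Under (A1)–(A3) and (1.3), the pairs $(z_n,w_n)$ generated by Algorithm 3.1 are eventually Fejér monotone with respect to $S\times\{0\}$: their distance to each point of that set is nonincreasing. The inequality (3.7) expressing this gives weak convergence, and also a linear rate when $A+B$ is strongly monotone. The one-step estimates behind it prove the strong convergence theorem for Algorithm 3.2 as well.
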